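# Stochastic complexity and model selection: exact fluctuations of the selected histogram

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Rissanen (1986) proposed choosing between statistical models by the lengths of the codes they provide for the data, and Dawid (1984) reached the same criterion by adding up the logarithmic errors of successive forecasts. For histograms on $[0,1]$ with $m$ equal bins and i.i.d. data $X^n=(X_1,\dots,X_n)$, the length in question is $-\log g_{m,n}(X^n)$, where

$$g_{m,n}(X^n)=\frac{m^n(m-1)!}{(n+m-1)!}\prod_{k=1}^m N_k! \tag{1.1}$$

and $N_k$ is the count in the $k$th bin. Let $\hat m_n$ minimize this length, and let $m_n^*$ minimize its expectation.

Hall and Hannan (1988) expanded the length in probability. Yu and Speed (1990, Theorems 2.1 and 2.4; 1992) obtained an almost sure expansion for non-uniform densities which are bounded away from zero and have a bounded derivative, with $m$ confined to a range $n^{\epsilon_1}\le m\le n^{\epsilon_2}$. They deduced that

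$$\hat m_n/m_n^*\to1\quad\text{a.s.}, \tag{1.2}$$

and that the redundancy of the selected code is a.s. equivalent to the smallest expected redundancy in the class. Our aim is to find the exact rates and constants in both statements.

Much is known about the risk of histogram selection rules. Stone (1985) proved first-order optimality for cross-validation, and finite-sample oracle inequalities are given by Castellan (1999), Arlot and Lerasle (2016), and Saumard and Navarro (2021). Arlot and Lerasle also compute variances of differences of the criterion between models. These results do not give the law of the selected number of bins.

The closest local analyses we know concern other estimators. For kernels, Hall and Marron (1987) approximate the cross-validation criterion by a parabola with a random linear term. For trigonometric series, Maillard (2021) obtains a convex function plus a time-changed Brownian motion. We find that the criterion (1.1) is locally a parabola plus *nearly independent* noise, so that $\hat m_n$ is governed by extreme values. Under a mild condition on the derivative of the density, one consequence is

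$$\limsup_{n\to\infty}\ \pm\frac{\hat m_n-m_n^*}{(m_n^*)^{3/4}}=\Big(\frac{2\sqrt2-\sqrt6}{3}\Big)^{1/2}=0.355\ldots\quad\text{a.s.} \tag{1.3}$$

The constant does not depend on the density, and the exact rate in (1.2) is $(\log n/n)^{1/12}$.

In §2 we approximate the code length to within $O(\log^2n)$ near its minimum, and remove the restriction on the range of $m$. We then find all the a.s. limit points of the normalized number of bins and code length, and their joint limit law. An example shows that the smoothness exponent we assume cannot be lowered. In §3 the limit law for the number of bins is extended to AIC and BIC. In §4 we show that Yu and Speed's a.s. attainment of the minimax rate holds without their blocking, and with a remainder term. The proofs are in §5 and §6.

We use the strong approximation of Komlós, Major and Tusnády (1975), and Berman's comparison method as presented by Leadbetter, Lindgren and Rootzén (1983). An Appendix gives the version we need of a Gaussian approximation argument of Chernozhukov, Chetverikov and Kato (2015) and Koike (2019).

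## 2. Fluctuations of the selection rule

Fix $0<c_0<1<c_1$ and $c_2>0$, and let $F$ consist of the Lipschitz densities on $[0,1]$ with $c_0\le f\le c_1$ and $|f'|\le c_2$ a.e. **Throughout, the $X_t$ are i.i.d. with density $f\in F$, $f\not\equiv1$.** Logarithms are natural, and positive constants $C,c$ may depend on $f$ and change from line to line. Put

$$c_f=\frac1{12}\int_0^1\frac{f'^2}{f},\qquad \log b_f=1-\log2\pi-\int_0^1\log f .$$

Let $I_k=I_{k,m}$ be the $k$th bin and $\phi_k=\int_{I_k}f$. Let $f_m=m\phi_k$ on $I_k$, and write $h_m=\log(f/f_m)$ and $K_m=K(f,f_m)=\int fh_m$, where $K$ is the Kullback–Leibler divergence. If $N_k(t)$ is the count after $t$ observations, then

$$g_{m,n}(X^n)=\prod_{t=0}^{n-1}\hat f_{m,t}(X_{t+1}),\qquad \hat f_{m,t}=m\,\frac{N_k(t)+1}{t+m}\ \text{ on }I_k. \tag{2.1}$$

The redundancy and its expectation are

$$R_n(m)=\log\frac{f^n(X^n)}{g_{m,n}(X^n)},\qquad L_n(m)=ER_n(m).$$

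We take $\hat m_n$ and $m_n^*$ to be any minimizers of $R_n$ and $L_n$ over *all* positive integers.

A white noise will mean a centred Gaussian family $\xi(h)$, $h\in L^2(f)$, with $E\xi(h)\xi(\tilde h)=\int h\tilde hf$. Given a white noise $\xi_n$, and writing $e_{k,m}=\phi_k^{-1/2}1_{I_k}$, set

$$A_m=A_{m,n}=-\sqrt n\,\xi_n(h_m-K_m),\qquad Q_m=\tfrac12\sum_{k=1}^m\{\xi_n(e_{k,m})^2-1\},$$

$$D_n(m)=nK_m+\frac m2\log\frac{b_fn}{m},\qquad \epsilon_{m,n}=(1+m^{3/2}n^{-1/2})\log^2n .$$

**Theorem 2.1.** *On an enlarged probability space there are white noises $\xi_n$ and events $\Omega_n$, with $P(\Omega_n^c)=O(n^{-2})$, such that uniformly in $1\le m\le n^{3/5}$:*

(i) $R_n(m)=D_n(m)-A_m-Q_m+O(\epsilon_{m,n})$ *on* $\Omega_n$;

(ii) $L_n(m)=D_n(m)+O(\epsilon_{m,n})$.

*Moreover, almost surely,*

(iii) $\hat m_n\sim m_n^*\sim(3c_fn/\log n)^{1/3}$ *and* $R_n(\hat m_n)=L_n(m_n^*)+O(n^{1/6}\log^{5/6}n)$.

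For the finer results we assume that for some $\alpha\in(\frac12,1)$,

$$\int_0^{1-h}|f'(x+h)-f'(x)|\,dx=O(h^\alpha)\quad\text{as }h\downarrow0. \tag{S}$$

This holds if $f'$ has bounded variation, or is Hölder continuous with exponent greater than $\frac12$. Write $\mu=m_n^*$ and

$$x_n=\frac{\hat m_n-\mu}{\mu^{3/4}},\qquad y_n=\frac{L_n(\mu)-R_n(\hat m_n)}{\sqrt\mu\,\log\mu}.$$

Our main result is the following.

**Theorem 2.2.** *Assume (S). With probability one the sequence $(x_n,y_n)$ is bounded, and its set of limit points is exactly the parabolic segment*

$$\mathcal K=\Big\{(x,y):\ \sqrt{3/2}\le y\le\sqrt2-\tfrac32x^2\Big\}.$$

*In particular (1.3) holds, $\liminf y_n=\sqrt{3/2}$ and $\limsup y_n=\sqrt2$ a.s.*

Transmitting $\hat m_n$ costs only $O(\log n)$. The redundancy of the resulting two-part code is therefore eventually below $L_n(m_n^*)$, by an amount of exact order $n^{1/6}\log^{5/6}n$.

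Here is an informal explanation of the constants. In units of $\sqrt\mu\log\mu$, moving from $\mu$ to $\mu+x\mu^{3/4}$ raises $L_n$ by $\frac32x^2$. The function $h_m$ resembles a sawtooth of frequency $m$, so well separated $A_m$ are nearly independent, and the largest of $\mu^\theta$ of them is about $\sqrt{2\theta}$. The rule always has about $\mu^{3/4}$ candidates, which gives $\sqrt{3/2}$. As $n$ grows every large integer becomes a candidate in turn, which occasionally gives $\sqrt2$. Only integers with an unusually large $A_m$ are ever chosen.

**Corollary.** *Under (S), the number of distinct values among $\hat m_1,\dots,\hat m_n$ is a.s. $n^{1/12+o(1)}$, although the largest of them is $n^{1/3+o(1)}$.*

We next give the limit law. Let $\Phi$ be the standard normal distribution function, and define $\tau_n,\sigma_n,u_n$ by

$$\tau_n^2=\sqrt{\tfrac23}\,\frac{\mu^{3/2}}{\log n},\qquad \sigma_n^2=\frac{nc_f}{\mu^2}+\frac\mu6,\qquad 1-\Phi(u_n)=\frac1{\sqrt{2\pi}\,\tau_n}.$$

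Let $Z,Z',G$ be independent, with $Z,Z'$ standard normal and $P(G\le y)=\exp(-e^{-y})$.

**Theorem 2.3.** *Under (S),*

$$\Big(\frac{\hat m_n-\mu}{\tau_n},\ \frac{L_n(\mu)-R_n(\hat m_n)-\sigma_nu_n}{\sqrt\mu}\Big)\ \xrightarrow{d}\ \Big(Z,\ \sqrt{\tfrac23}\,G+\sqrt{\tfrac13}\,Z'\Big).$$

Some condition beyond $f\in F$ is necessary, and the threshold $\frac12$ in (S) is sharp.

**Theorem 2.4.** *There is an $f\in F$, with $f'$ Hölder continuous of exponent $\frac12$, and a sequence $n_k\to\infty$, such that a.s. $\hat m_{n_k}=m^*_{n_k}=2^k$ for all large $k$, while $y_{n_k}\to0$ in probability. The conclusions of Theorems 2.2 and 2.3 both fail for this $f$.*

## 3. Penalized likelihood rules

The maximized log likelihood with $m$ bins is $\ell_n(m)=\sum_kN_k\log(mN_k/n)$. Let $\tilde m_n$ maximize $\ell_n(m)-\lambda_nm$ over $1\le m\le n^{3/5}$. The choices $\lambda_n=1$ and $\lambda_n=\frac12\log n$ give AIC and BIC.

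**Theorem 3.1.** *Assume (S), and suppose that $\kappa=\lambda_n-\frac12$ satisfies $c\le\kappa\le C\log n$. Put*

$$M=\Big(\frac{nc_f}{\kappa}\Big)^{1/3},\qquad \tau^2=\frac{\sqrt{6\kappa+1}}{9\kappa}\,\frac{M^{3/2}}{\sqrt{\log M}} .$$

*Then $(\tilde m_n-M)/\tau\xrightarrow{d}Z$.*

For AIC this gives $M=(2c_fn)^{1/3}$ and $\tau=\frac23M^{3/4}(\log M)^{-1/4}$.

## 4. Achievability without blocking

Yu and Speed (1990, Theorem 3.1) show that no code has expected redundancy of smaller order than $n^{1/3}$ uniformly over $F$. Rissanen, Speed and Yu (1992) attain this order in expectation with

$$g^*(X^n)=\prod_{t=0}^{n-1}\hat f_{m_t,t}(X_{t+1}),$$

where $m_t$ grows like $t^{1/3}$. Van Erven, Grünwald and de Rooij (2008) attain it by switching between histograms.

For an a.s. statement, Yu and Speed (1990, Theorem 4.2 and Proposition 6.3) hold $m_t$ constant over long blocks which depend on $n$, and obtain the redundancy $\frac32(1+c_f)n^{1/3}(1+o(1))$. Our estimates apply to $g^*$ itself, for which $n$ need not be known.

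**Theorem 4.1.** *Let $m_t=at^{1/3}+O(1)$ be a fixed sequence of positive integers, where $a>0$. Then*

$$\log\frac{f^n(X^n)}{g^*(X^n)}=\tfrac32\Big(a+\frac{c_f}{a^2}\Big)n^{1/3}+o(n^{1/3})\quad\text{a.s.}$$

*Under (S) the remainder is $O(n^{1/6}\log n)$ a.s.*

## 5. Proofs for Section 2

### Bias and covariances

Let $v=2\sqrt f$, $\psi=v'$ and $w=\psi^2=f'^2/f$. On these three functions, as on $f$, a subscript $m$ denotes the binwise average. Norms are taken with respect to Lebesgue measure. Put $\omega_m=\|\psi-\psi_m\|_2+1/m$ and, with $\{y\}$ the fractional part of $y$,

$$s(y)=\{y\}-\tfrac12,\quad p(y)=\tfrac12\{y\}(1-\{y\}),\quad \rho=1-12p,\quad r(j)=\frac{\int_0^1w(x)\rho(jx)\,dx}{\int_0^1w}.$$

Then $p'=-s$, $\int_0^1\rho=0$ and $\int_0^1s(y)s(y+t)\,dy=\rho(t)/12$. Part (ii) below refines the bias calculation of Freedman and Diaconis (1981) used by Yu and Speed.

**Lemma 5.1.** (i) *We have $\omega_m\to0$, $r(0)=1$, $r(j)\to0$ and $\sup_{j\ne0}|r(j)|<1$. Under (S), $\omega_m^2=O(m^{-\alpha})$ and $r(j)=O(|j|^{-\alpha})$.*

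(ii) $2m^2K_m=c_f(1-r(m))+O(\omega_m^2+1/m)$.

(iii) *For $l=m+j$ with $0\le j\le m$,*

$$\operatorname{cov}(A_m,A_l)=\frac n{ml}\big\{c_fr(j)+O(\omega_m+\omega_l+j/m)\big\}.$$

(iv) *For the same $l$, $\operatorname{cov}(Q_m,Q_l)=m/3+(m/6)1_{\{j=0\}}+O(j)$.*

**Proof.** (i) The function $\rho(jx)$ has mean zero on each $I_{k,|j|}$, so $|r(j)|\le C\|w-w_{|j|}\|_1$. Binwise averages of a bounded function converge to it in $L^1$ and $L^2$, and $|\rho|<1$ a.e. This gives the first assertions. The functions $\psi$ and $w$ inherit (S) from $f'$, and

$$\|w-w_m\|_1\le2m\int_0^{1/m}\!\!\int_0^{1-h}|w(x+h)-w(x)|\,dx\,dh=O(m^{-\alpha}).$$

The same holds for $\psi$, and $\|\psi-\psi_m\|_2^2\le C\|\psi-\psi_m\|_1$.

(ii) Since $|f-f_m|\le c_2/m$, Taylor's theorem gives $v-v_m=(f-f_m)/\sqrt{f_m}+O(m^{-2})$, and then

$$2K_m=\|v-v_m\|_2^2+O(m^{-3}),\qquad h_m\sqrt f=v-v_m+O(m^{-2}). \tag{5.1}$$

Write $v-v_m=m^{-1}\psi_ms(mx)+q(x)$. On each bin $q$ has mean zero and derivative $\psi-\psi_m$, so $\|q\|_2\le\omega_m/m$. Integrating the cross term by parts on each bin, we get

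$$m^2\|v-v_m\|_2^2=\int\{\psi_m^2+2\psi_m(\psi-\psi_m)\}p(mx)\,dx+O(\omega_m^2)=\int w\,p(mx)\,dx+O(\omega_m^2).$$

The last integral is $c_f(1-r(m))$.

(iii) The same decomposition gives $\|mh_m\sqrt f-\psi\,s(m\,\cdot)\|_2=O(\omega_m)$. As $K_m=O(m^{-2})$,

$$\frac{ml}n\operatorname{cov}(A_m,A_l)=\int\psi_m^2\,s(mx)s(mx+jx)\,dx+O(\omega_m+\omega_l).$$

On a bin with left endpoint $x_0$, replace $jx$ by $jx_0$. This changes $s(mx+jx)$ by at most $j/m$, outside a set of measure $O(j/m^2)$. Hence

$$\int_{I_k}s(mx)s(lx)\,dx=\frac{\rho(jx_0)}{12m}+O(j/m^2)=\frac1{12}\int_{I_k}\rho(jx)\,dx+O(j/m^2).$$

Multiply by $\psi_m^2$, sum over the bins, and use $\|\psi_m^2-w\|_1=O(\omega_m)$.

(iv) Clearly $\operatorname{var}Q_m=m/2$. For $j\ge1$,

$$\operatorname{cov}(Q_m,Q_l)=\tfrac12\sum_{k,i}\Big(\int e_{k,m}e_{i,l}f\Big)^2=\tfrac12(1+O(1/m))\,ml\sum_{k,i}|I_{k,m}\cap I_{i,l}|^2 .$$

Each $I_{i,l}$ has at most one point $k/m$ in its interior, and that point divides it in the proportions $\{kj/m\}$ and $1-\{kj/m\}$. The last sum is therefore $l^{-2}\big(l-4\sum_{k=0}^{m-1}p(kj/m)\big)$. Since $p$ is Lipschitz, $\sum_kp(kj/m)=m/12+O(j)$, and (iv) follows. □

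### Proof of Theorem 2.1

Komlós, Major and Tusnády (1975) couple the empirical distribution function $G_n$ of $n$ uniform variables with a Brownian bridge $B_n$ so that, with absolute constants,

$$P\Big(\sup_t|n(G_n(t)-t)-\sqrt nB_n(t)|>C\log n+x\Big)\le Ce^{-cx},\qquad x>0.$$

Apply this to the variables $\int_0^{X_t}f$. We do so for each $n$ separately, taking the $B_n$ conditionally independent given the data. Adding $t$ times an independent standard normal variable turns $B_n(t)$ into a Brownian motion, whose Wiener integrals, after the change of variable $t=\int_0^xf$, define $\xi_n$.

Integration by parts shows that, with probability $1-O(n^{-2})$,

$$\Big|\sum_{t=1}^n(h(X_t)-Eh)-\sqrt n\,\xi_n(h-Eh)\Big|\le C\log n \tag{5.2}$$

for all the functions $h=h_m$ and $h=1_{I_{k,m}}$, since their total variations are uniformly bounded. Normal and chi-square tail bounds give, with the same probability, for all $k\le m\le n$,

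$$|\xi_n(e_{k,m})|\le C\sqrt{\log n},\quad |A_m|\le \frac{C\sqrt{n\log n}}m,\quad |Q_m|\le C(\sqrt{m\log n}+\log n). \tag{5.3}$$

Changing one observation changes $R_n(m)$ by at most $C\log n$, by (1.1). The bounded differences inequality thus gives $|R_n(m)-L_n(m)|\le n^{11/20}$ for all $m\le n^4$, again with probability $1-O(n^{-2})$. With this probability, too, no two observations are within $n^{-4}$ of each other. Let $\Omega_n$ be the event that all these statements hold. Almost surely it occurs for all large $n$.

(i) Let $m\le n^{3/5}$ and $Z_k=(N_k-n\phi_k)/\sqrt{n\phi_k}$. By (5.2),

$$Z_k=\xi_n(e_{k,m})-\sqrt{\phi_k}\,\xi_n(1)+O(\sqrt{m/n}\,\log n).$$

Since $\sum_k\sqrt{\phi_k}\,e_{k,m}=1=e_{1,1}$, (5.3) yields

$$\max_k|Z_k|=O(\sqrt{\log n}),\qquad \sum_kZ_k^2=m+2Q_m+O(\epsilon_{m,n}). \tag{5.4}$$

In particular $N_k/(n\phi_k)=1+O(\sqrt{m\log n/n})$, so $\sum_kN_k\log(N_k/n\phi_k)=\frac12\sum_kZ_k^2+O(\epsilon_{m,n})$. Using (5.2) for $h_m$, we obtain

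$$\log f^n(X^n)-\ell_n(m)=nK_m-\frac m2-A_m-Q_m+O(\epsilon_{m,n}). \tag{5.5}$$

Stirling's formula, together with $\sum_k\log(m\phi_k)=m\int\log f+O(1)$, gives

$$\begin{aligned}\ell_n(m)-\log g_{m,n}&=m\log\frac nm+m-\tfrac12\sum_k\log(2\pi N_k)+O(\log n+m^2/n)\\&=\frac m2\log\frac{b_fn}m+\frac m2+O(\epsilon_{m,n}).\end{aligned}$$

Adding this to (5.5) proves (i).

(ii) Every factor in (2.1) lies in $[1/n,n]$, so $|R_n(m)|\le Cn\log n$. Also $A_m+Q_m$ has mean zero and variance $O(n)$. Hence $\Omega_n^c$ contributes $o(1)$ to the expectation of $R_n(m)-D_n(m)+A_m+Q_m$.

(iii) First let $m>n^{3/5}$. We have $E\hat f_{m,t}=(tf_m+m)/(t+m)$, so for $t\le m$ and large $n$,

$$\|f-E\hat f_{m,t}\|_1\ge\tfrac12\|f-1\|_1-c_2/m\ge c.$$

By the inequalities of Jensen and Pinsker, $L_n(m)=\sum_{t<n}EK(f,\hat f_{m,t})\ge cn^{3/5}$. On $\Omega_n$ such a bound also holds for $R_n(m)$ if $m\le n^4$. If $m>n^4$, all counts are at most one, so $g_{m,n}<1=g_{1,n}$. As (i) and (ii) give values $O(n^{1/3}\log n)$ at $m=[n^{1/3}]$, both minimizers exist and are at most $n^{3/5}$.

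For $1\le x\le n^{3/5}$ put

$$S_n(x)=\frac{nc_f}{2x^2}+\frac x2\log\frac{b_fn}x .$$

For large $n$, $x^3S_n'(x)$ is increasing. Thus $S_n$ decreases to a minimum at a point $M=M_n$ and then increases, where

$$\kappa:=\frac{nc_f}{M^3}=\tfrac12\log\frac{b_fn}M-\tfrac12\sim\tfrac13\log n\sim\log M. \tag{5.6}$$

Every $K_m$ is positive, since $f$ is continuous and not constant. By Lemma 5.1, $D_n(m)$ is therefore of exact order $n/m^2+m\log n$. It follows from (5.3) that $R_n(m)$, on $\Omega_n$, and $L_n(m)$ are both $D_n(m)(1+o(1))$, uniformly in $m\le n^{3/5}$.

For $m<n^{1/5}$ we have $D_n(m)\ge cn^{3/5}$, and for larger $m$ we have $D_n(m)=S_n(m)(1+o(1))$. Finally $S_n(tM)/S_n(M)\to(t^{-2}+2t)/3$, which exceeds one for $t\neq1$. So $m_n^*/M\to1$, and $\hat m_n/M\to1$ uniformly on $\Omega_n$.

Put $\Lambda=\Lambda_n=\sqrt M\log M$. For $M/2\le m\le2M$, parts (i), (ii) and (5.3) give $|R_n(m)-L_n(m)|\le C\Lambda$ on $\Omega_n$. This proves the last assertion. □

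### Proofs of the almost sure results

Assume (S) from here until the proof of Theorem 2.4. Since $S_n''(x)=3nc_f/x^4-1/(2x)$, uniformly over any range in which $m/M\to1$ we have

$$d_m:=S_n(m)-S_n(M)=(1+o(1))\frac{3\kappa}{2M}(m-M)^2. \tag{5.7}$$

By Theorem 2.1 and Lemma 5.1, over the same range and on $\Omega_n$,

$$\begin{aligned}L_n(m)&=S_n(M)+d_m+O(M^{1-\alpha}\log M),\\ R_n(m)&=S_n(M)+d_m-A_m-Q_m+O(M^{1-\alpha}\log M).\end{aligned} \tag{5.8}$$

Here $A_m=O(\Lambda)$ and $Q_m=o(\Lambda)$ by (5.3). Comparing each minimizer with $[M]$ gives

$$m_n^*-M=O(M^{1-\alpha/2}),\quad L_n(m_n^*)=S_n(M)+o(\sqrt M),\quad |\hat m_n-M|\le CM^{3/4}\ \text{ on }\Omega_n. \tag{5.9}$$

Note that $1-\alpha/2<3/4$. Lemma 5.1 also shows that for fixed $\delta\in(0,\frac14]$ and $m,l$ within $M^{1-\delta}$ of $M$,

$$\operatorname{cov}(A_m,A_l)=\kappa M\{r(l-m)+O(M^{-\delta})\}. \tag{5.10}$$

We next show that the noise attached to $m$ hardly changes while $m$ is a candidate. Treating $n$ as real and differentiating (5.6) gives $d\log M/d\log n\to\frac13$. So $M_n$ is eventually increasing, with steps tending to zero. For large $m$ let $\nu(m)$ be the first $n$ with $M_n\ge m$, and define

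$$U_n(m)=-\sum_{t=1}^n(h_m(X_t)-K_m),\qquad \zeta_m=\frac{U_{\nu(m)}(m)}{\sqrt m\,\log m}.$$

**Lemma 5.2.** *For $\delta\in(0,\frac14]$, almost surely*

$$\max_{|m-M_n|\le M_n^{1-\delta}}\big|A_{m,n}/\Lambda_n-\zeta_m\big|\to0 .$$

**Proof.** In this range $|\nu(m)-n|=O(nM^{-\delta})$. The difference $U_{\nu(m)}(m)-U_n(m)$ is a sum of that many independent centred terms, each bounded by $C/M$. By Hoeffding's inequality it is $O(M^{-\delta/2}\Lambda)$ for all these $m$, with probability $1-O(n^{-2})$. On $\Omega_n$ we have $U_n(m)=A_{m,n}+O(\log n)=O(\Lambda)$. Since $\sqrt m\log m\sim\Lambda$, the Borel–Cantelli lemma finishes the proof. □

**Lemma 5.3.** *Fix $\theta\in(0,1)$, $z\in(\sqrt{3/2},\sqrt2)$ and $\epsilon>0$. Almost surely:*

(i) $\limsup_m\zeta_m\le\sqrt2$;

(ii) $\liminf_j\max_{j\le m\le j+j^\theta}\zeta_m\ge\sqrt{2\theta}$;

(iii) *there are infinitely many $m_0$ such that $\zeta_{m_0}\ge z-\epsilon$ and*

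$$\zeta_m\le\begin{cases}z+\epsilon&\text{if }|m-m_0|\le m_0^{1/2},\\ \sqrt{3/2}+\epsilon&\text{if }m_0^{1/2}<|m-m_0|\le m_0^{3/4}\log m_0.\end{cases}$$

**Proof.** Put $\zeta_m^{(j)}=A_{m,\nu(j)}/\Lambda_{\nu(j)}$, and choose $0<\delta<\min(\frac14,1-\theta)$. In the window $|m-j|\le2j^\theta$, Lemma 5.2 gives $\zeta_m^{(j)}-\zeta_m\to0$ uniformly, a.s. By (5.10), the $\zeta_m^{(j)}$ in this window are jointly normal, with variances $(1+o(1))/\log j$ and correlations $O(|m-l|^{-1/2}+j^{-\delta})$. In particular, for fixed $b>0$,

$$P(\zeta_m^{(j)}>b)\le j^{-b^2/2+o(1)}. \tag{5.11}$$

(i) Take $m=j$ and $b>\sqrt2$ in (5.11), and sum over $j$.

(ii) Fix $0<\eta<\theta/2$, and keep $k\sim j^{\theta-\eta}$ points of $[j,j+j^\theta]$ at mutual distances at least $j^\eta$. The corresponding standardized variables $Y_i$ have correlations at most $\gamma=j^{-c}$, for some $c>0$.

Slepian's inequality says that raising correlations can only increase $P(\max Y_i\le t)$. Comparison with $\sqrt\gamma\,Y_0'+\sqrt{1-\gamma}\,Y_i'$, for independent standard normal $Y_i'$, gives

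$$P(\max_iY_i\le t)\le\Phi(-\gamma^{-1/2})+\Phi\big((t+1)/\sqrt{1-\gamma}\big)^k .$$

For $t^2=2(\theta-2\eta)\log j$ the second term is at most $\exp(-j^{\eta+o(1)})$. Both terms are summable in $j$. Apply the Borel–Cantelli lemma and let $\eta\downarrow0$.

(iii) Take $\theta=z^2/2>\frac34$ and $b=\sqrt{3/2}+\epsilon/2$. Choose $z'\in(0,z)$ with $z'^2+b^2>z^2+\frac32$. Let $E_j$ be the event that

(a) $\zeta_m^{(j)}\le z+\epsilon/2$ throughout the window, and

(b) no pair $m,l$ in the window with $j^{1/2}<|m-l|\le2j^{3/4}\log j$ has both $\zeta_m^{(j)}>z'$ and $\zeta_l^{(j)}>b$.

By (5.11), (a) fails with probability $o(1)$. For a pair as in (b), the variable $z'\zeta_m^{(j)}+b\zeta_l^{(j)}$ has variance $(z'^2+b^2+o(1))/\log j$. It exceeds $z'^2+b^2$ with probability at most $j^{-(z'^2+b^2)/2+o(1)}$. There are at most $j^{\theta+3/4+o(1)}$ pairs, so $P(E_j)\to1$. Hence a.s. infinitely many $E_j$ occur.

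For such a $j$, let $m_0$ maximize $\zeta_m$ on $[j,j+j^\theta]$. By (ii), $\zeta_{m_0}\ge z-o(1)$, so $\zeta_{m_0}^{(j)}>z'$ when $j$ is large. Now (a) and (b) give the required bounds. □

**Proof of Theorem 2.2.** By (5.8) and (5.9) the sequence $(x_n,y_n)$ is a.s. bounded, and $x_n=(\hat m_n-M)/M^{3/4}+o(1)$. Put

$$\Psi_n(m)=\zeta_m-\tfrac32(m-M)^2M^{-3/2}.$$

Take $C\ge1$ as in (5.9). By (5.7)–(5.9) and Lemma 5.2, almost surely

$$y_n=\Psi_n(\hat m_n)+o(1)=\max_{|m-M|\le CM^{3/4}}\Psi_n(m)+o(1). \tag{5.12}$$

The first equality and Lemma 5.3(i) give $\limsup(y_n+\frac32x_n^2)\le\sqrt2$. The second and Lemma 5.3(ii), with $j=[M]$ and $\theta\uparrow\frac34$, give $\liminf y_n\ge\sqrt{3/2}$. So all limit points lie in $\mathcal K$.

Conversely, let $(x,y)$ be interior to $\mathcal K$. Put $z=y+\frac32x^2$, and take $0<2\epsilon<y-\sqrt{3/2}$. For each $m_0$ supplied by Lemma 5.3(iii), let $n=\nu([m_0-xm_0^{3/4}])$. Along this sequence $(m_0-M)/M^{3/4}\to x$, so $\Psi_n(m_0)\ge y-\epsilon+o(1)$.

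Every $m$ in (5.12) with $|m-m_0|>m_0^{1/2}$ has $\Psi_n(m)\le\sqrt{3/2}+\epsilon<y-\epsilon$. Thus eventually $|\hat m_n-m_0|\le m_0^{1/2}$. It follows that $x_n\to x$ and $|y_n-y|\le\epsilon+o(1)$ along the sequence.

This holds a.s. simultaneously for all rational $x,y,\epsilon$. The set of limit points is closed, so it contains $\mathcal K$. □

**Proof of the Corollary.** The points $M_t$, $t\le n$, cross $[M_n/2,M_n]$ in small steps, and $\hat m_t$ stays within $CM_n^{3/4}$ of $M_t$. So at least $cM_n^{1/4}$ values occur.

For the upper bound fix $0<b<\sqrt{3/2}$ and $\gamma>1-b^2/2$. By (5.12) and Lemma 5.2, all but finitely many selected values $m$ satisfy $\zeta_m^{(m)}>b$. By (5.11), $\sum_mm^{-\gamma}1\{\zeta_m^{(m)}>b\}$ has finite expectation. Hence a.s. only $O(M_n^\gamma)$ such $m$ are at most $2M_n$. We can take $\gamma$ arbitrarily close to $\frac14$, and $M_n=n^{1/3+o(1)}$. □

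### Proof of the limit law

We allow a general $\kappa$, so as to cover Theorem 3.1 as well. Let $c\le\kappa\le C\log n$, $M=(nc_f/\kappa)^{1/3}$ and $T=\{m:|m-M|\le M^{4/5}\}$. Formula (5.10) remains valid. Define

$$\sigma^2=(\kappa+\tfrac16)M,\quad \beta=\frac{\sigma}{\sqrt{\frac32\log M}},\quad \tau^2=\frac{\beta M}{3\kappa},\quad 1-\Phi(u)=\frac1{\sqrt{2\pi}\,\tau}. \tag{5.13}$$

Then $\tau=M^{3/4+o(1)}$, $u^2\sim\frac32\log M$ and $\beta\sim\sigma/u$. Let $W_m=A_m+Q_m$, and let $\bar W$ be the average of $W_m$ over $T$.

**Proposition 5.1.** *Let $d_m$ be constants with the asymptotic form (5.7), uniformly on $T$. Suppose that $J_m=W_m-d_m+o_P(\beta)$ uniformly on $T$, and let $\tilde m$ maximize $J_m$ there. Then*

$$\Big(\frac{\tilde m-M}\tau,\ \frac{J_{\tilde m}-\bar W-\sigma u}\beta,\ \frac{\bar W}{\sqrt{M/3}}\Big)\xrightarrow{d}(Z,G,Z').$$

**Proof.** The $A$'s and $Q$'s are uncorrelated. By (5.10) and Lemma 5.1(iv),

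$$\operatorname{cov}(W_m,W_l)=M/3+\sigma^2\{r_n(l-m)+O(M^{-1/5})\},$$

where $r_n(0)=1$ and $r_n(j)=\kappa r(j)/(\kappa+\frac16)$ for $j\ne0$. The average of $|r(l-m)|$ over $l\in T$ is $O(M^{-2/5})$. So for $V_m=W_m-\bar W$,

$$\operatorname{cov}(V_m,V_l)=\sigma^2\{r_n(l-m)+O(M^{-1/5})\},\quad \operatorname{var}\bar W\sim M/3,\quad \operatorname{corr}(V_m,\bar W)=O(M^{-1/6}).$$

Fix real $x,b_1,b_2,z$. Put $b(m)=b_1$ if $m\le M+x\tau$, and $b(m)=b_2$ otherwise. We claim that

$$\begin{aligned}&P\big(V_m-d_m\le\sigma u+\beta b(m)\ \text{for all }m\in T,\ \ \bar W\le z\sqrt{M/3}\big)\\&\qquad\to\exp\{-\Phi(x)e^{-b_1}-(1-\Phi(x))e^{-b_2}\}\,\Phi(z).\end{aligned} \tag{5.14}$$

Apply the Lemma in the Appendix, on the finite-dimensional span of the functions involved. The matrix belonging to $Q_m$ is an orthogonal projection, so those belonging to $V_m$ and $\bar W$ have norm at most one. With $\epsilon=\beta/\log n$ the error is $O(\sigma^{-1}\log^5n)$. Since $\epsilon$ is both $o(\beta)$ and $o(\sqrt M)$, and the limit in (5.14) is continuous, it suffices to prove (5.14) for jointly normal variables with the same covariances.

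After standardization, the threshold for $V_m$ is

$$t_m=u+\frac1u\Big\{b(m)+o(1)+(1+o(1))\frac{(m-M)^2}{2\tau^2}\Big\}.$$

The ratio $\{1-\Phi(u+y/u)\}/\{1-\Phi(u)\}$ tends to $e^{-y}$ locally uniformly, and is $O(e^{-y})$ for $y$ bounded below. By dominated convergence of Riemann sums,

$$\sum_{m\in T}(1-\Phi(t_m))\to\Phi(x)e^{-b_1}+(1-\Phi(x))e^{-b_2}.$$

This proves (5.14) for independent variables.

To pass to the dependent case we use the normal comparison lemma (Leadbetter et al. 1983, Theorem 4.2.1). For jointly normal standardized $Y_i$ whose correlations satisfy $|r_{ij}|\le\bar r<1$ for $i\ne j$, it gives

$$\Big|P(Y_i\le t_i\text{ for all }i)-\prod_i\Phi(t_i)\Big|\le C_{\bar r}\sum_{i<j}|r_{ij}|\exp\Big\{-\frac{t_i^2+t_j^2}{2(1+|r_{ij}|)}\Big\}.$$

Lemma 5.1(i) provides such an $\bar r$ for all large $n$. We have $t_m^2\ge u^2-C+(m-M)^2/(2\tau^2)$, so uniformly in $\theta\in[\frac12,1]$,

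$$\max_me^{-\theta t_m^2/2}\le M^{-3\theta/4+o(1)},\qquad \sum_me^{-\theta t_m^2/2}\le M^{3(1-\theta)/4+o(1)}.$$

Put $\theta_0=1/(1+\bar r)>\frac12$. Pairs with $|m-l|\le M^\eta$ contribute at most $M^{\eta+3(1-2\theta_0)/4+o(1)}$, which tends to zero for small $\eta>0$. All other pairs, including those involving $\bar W$, have correlations $O(M^{-c})$. Taking $\theta=1-O(M^{-c})$ shows that they contribute at most $M^{-c+o(1)}$. This proves (5.14).

Consider the maxima of $(J_m-\bar W-\sigma u)/\beta$ to the left and right of $M+x\tau$. By (5.14), they converge jointly with $\bar W/\sqrt{M/3}$ to independent variables $G_1,G_2,Z'$. The distribution functions of $G_1$ and $G_2$ are $\exp(-\Phi(x)e^{-y})$ and $\exp(-(1-\Phi(x))e^{-y})$. Ties have probability zero in the limit, and integration gives

$$P(G_2<G_1\le y)=\Phi(x)\exp(-e^{-y}),$$

which is the assertion. □

**Proof of Theorem 2.3.** Take $\kappa$ from (5.6), so that $\beta\sim\sqrt{2M/3}$ and $\tau\sim\tau_n$. By (5.8), Proposition 5.1 applies to $J_m=S_n(M)-R_n(m)$, and by (5.9), $\hat m_n\in T$ on $\Omega_n$ for large $n$.

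Also by (5.9), $\mu-M=o(\tau)$, $L_n(\mu)=S_n(M)+o(\sqrt M)$ and $\sigma_n=\sigma(1+O(M^{-1/4}))$. From $\tau_n\sim\tau$ we get $u_n=u+o(1/u)$. Hence $\sigma_nu_n=\sigma u+o(\sqrt M)$, and the theorem follows. □

### Proof of Theorem 2.4

Let

$$w^\circ(x)=1+50\sum_{i\ge i_0}2^{-i/2}\cos(2\pi2^ix),$$

with $i_0$ so large that $w^\circ\ge\frac12$. This Weierstrass function is Hölder continuous with exponent $\frac12$. Let $f$ be the density proportional to $(1+\eta\int_0^x\sqrt{w^\circ})^2$. For small $\eta>0$ it lies in $F$. Its function $w$ is a multiple of $w^\circ$, and $\psi$ and $f'$ are Hölder continuous with exponent $\frac12$. In particular $\omega_m^2=O(1/m)$.

Since $\rho(y)=6\pi^{-2}\sum_{j\ge1}j^{-2}\cos2\pi jy$, we have $r(m)=0$ for $m\geq1$ unless $m$ is a power of two, while $r(2^k)\ge150\pi^{-2}2^{-k/2}$ for $k\ge i_0$.

Take $n=n_k=\nu(2^k)$, so that $M=2^k+o(1)$. By the proof of Theorem 2.1 only a fixed range with $m/M\to1$ need be considered. There Lemma 5.1(ii) gives

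$$D_n(m)=S_n(m)-\frac{nc_f}{2m^2}\,r(m)+O(\log n).$$

As $75/\pi^2>7$, for large $k$ we have $D_n(2^k)\le S_n(M)-7\Lambda$. Every other $m$ in the range has $D_n(m)\ge S_n(M)-o(\Lambda)$. Thus $m_n^*=2^k$.

By Lemma 5.1(iii), $\operatorname{var}A_m\sim\Lambda^2/\log M$. So $|A_m|\le3\Lambda$ throughout the range, except with probability $O(M^{-3})$, which is summable in $k$. Theorem 2.1(i) now gives $\hat m_n=2^k$ for all large $k$, a.s. Finally $y_n=A_{2^k}/\Lambda+o(1)\to0$ in probability.

It follows that $(0,0)\notin\mathcal K$ is a.s. a limit point of $(x_n,y_n)$, and that $(\hat m_n-\mu)/\tau_n$ does not converge to $Z$. □

## 6. Proofs for Sections 3 and 4

**Proof of Theorem 3.1.** By (5.5), on $\Omega_n$ the rule minimizes

$$nK_m+\kappa m-A_m-Q_m+O(\epsilon_{m,n}).$$

By (5.3) this is $(nK_m+\kappa m)(1+o(1))$, uniformly in $m\le n^{3/5}$. The function $S(x)=nc_f/(2x^2)+\kappa x$ has its minimum at $M$, and $S(tM)/S(M)=(t^{-2}+2t)/3$. As in the proof of Theorem 2.1(iii), $\tilde m_n/M\to1$ uniformly on $\Omega_n$.

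For $m/M\to1$, the differences $d_m=S(m)-S(M)$ have the form (5.7), and the criterion is

$$S(M)+d_m-W_m+O(M^{1-\alpha}\log M).$$

The error is $o(\beta)$, since $\beta\ge c\sqrt{M/\log M}$. Also $W_m=O(\sqrt M\log M)$, so $\tilde m_n-M=O(M^{3/4}\sqrt{\log M})$ and $\tilde m_n\in T$. Now apply Proposition 5.1. The value of $\tau$ in (5.13) is the one in the theorem. □

**Proof of Theorem 4.1.** At time $t$ write $m=m_t$ and $\hat f=\hat f_{m,t}$, and form the $Z_k$ from $X^t$. Let $E_t$ be the event that

$$\max_k|Z_k|\le C\sqrt{\log t}\quad\text{and}\quad\Big|\sum_kZ_k^2-m\Big|\le C\sqrt{m\log t}.$$

It depends only on $X^t$. By (5.3) and (5.4), for large $C$ it a.s. occurs for all large $t$.

On $E_t$ we have $\hat f/f_m=1+\eta_k$ on $I_k$, where $\eta_k=Z_k/\sqrt{t\phi_k}+O(m/t)$ and $\sum_k\phi_k\eta_k=0$. Therefore

$$K(f,\hat f)=K_m-\sum_k\phi_k\log(1+\eta_k)=K_m+\frac m{2t}+O(t^{-5/6}\sqrt{\log t}).$$

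The variables $1_{E_t}\{\log(f/\hat f)(X_{t+1})-K(f,\hat f)\}$ are martingale differences, bounded for large $t$ by $Ct^{-1/3}\sqrt{\log t}$. By Azuma's inequality and the Borel–Cantelli lemma, their partial sums are a.s. $O(n^{1/6}\log n)$. Hence

$$\log\frac{f^n(X^n)}{g^*(X^n)}=\sum_{t=1}^{n-1}\Big(K_{m_t}+\frac{m_t}{2t}\Big)+O(n^{1/6}\log n)\quad\text{a.s.}$$

By Lemma 5.1 the sum is $\frac32(a+c_f/a^2)n^{1/3}+o(n^{1/3})$. Under (S) this last error is $O(n^{(1-\alpha)/3})=o(n^{1/6})$. □

## APPENDIX

Here we justify replacing the quadratic variables in Proposition 5.1 by normal ones. The argument specializes Proposition 2.1 of Koike (2019), which extends Theorem 1 of Chernozhukov et al. (2015).

**Lemma.** *Let $\xi$ be a standard normal vector, and for $j=1,\dots,d$ let*

$$V_j=\langle a_j,\xi\rangle+\tfrac12\big(\langle\xi,H_j\xi\rangle-\operatorname{tr}H_j\big),$$

*where $H_j$ is symmetric with operator norm at most one, and $\operatorname{var}V_j\le b^2$. Let $V'$ be centred normal with the covariance matrix of $V$. For $t\in\mathbb R^d$ and $\epsilon>0$, with inequalities read coordinatewise and an absolute constant $C$,*

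$$P(V\le t)\le P(V'\le t+\epsilon)+Cb\,\epsilon^{-2}\log^2(2d).$$

*The same holds with $V$ and $V'$ interchanged.*

**Proof.** Fix a smooth decreasing function $\chi$ which equals one on $(-\infty,\frac12]$ and zero on $[1,\infty)$. With $\gamma=2\epsilon^{-1}\log2d$, put

$$\varphi(x)=\chi\Big(\frac1{\gamma\epsilon}\log\sum_je^{\gamma(x_j-t_j)}\Big).$$

Then $1_{\{x\le t\}}\le\varphi(x)\le1_{\{x\le t+\epsilon\}}$, and differentiation gives $\sum_{i,j}|\partial_{ij}\varphi|\le C\epsilon^{-2}\log2d$.

Gaussian integration by parts gives $E\,V_ig(\xi)=E\langle a_i+\frac12H_i\xi,\nabla g(\xi)\rangle$. Put

$$\Gamma_{ij}=\langle a_i+\tfrac12H_i\xi,\ a_j+H_j\xi\rangle,$$

so that $E\Gamma_{ij}=\operatorname{cov}(V_i,V_j)$. Take $V'$ independent of $\xi$, and let $V(s)=\sqrt s\,V+\sqrt{1-s}\,V'$. Then

$$\frac d{ds}E\varphi(V(s))=\tfrac12\sum_{i,j}E\big[\partial_{ij}\varphi(V(s))(\Gamma_{ij}-E\Gamma_{ij})\big].$$

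We have $|a_j|^2+\frac12\operatorname{tr}H_j^2\le b^2$ and $\|H_i\|\le1$, so $\operatorname{var}\Gamma_{ij}\le Cb^2$. A polynomial $Y$ of degree two in normal variables satisfies $\|Y\|_q\le(q-1)\|Y\|_2$ for $q\ge2$ (Janson 1997, Chapter 5). Taking $q=2+2\log d$ gives

$$E\max_{i,j}|\Gamma_{ij}-E\Gamma_{ij}|\le Cb\log2d.$$

Hence $|E\varphi(V)-E\varphi(V')|\le Cb\,\epsilon^{-2}\log^2(2d)$, which proves both assertions. □
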